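# Federated Submodular Maximization: Subpolynomially Many Rounds in the Rank, for Any Ground Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodular maximization, each of $n$ clients holds a monotone submodular function on $m$ elements. A server seeks an independent set of a rank-$r$ matroid that maximizes their sum. Published constant-factor algorithms for general submodular clients use a number of communication rounds that is linear in $r$ or at least logarithmic in $m$. We show that neither is necessary if computation is unrestricted and the server reads individual messages.

For every fixed $\varepsilon>0$ we give a protocol with expected approximation ratio $1-1/\mathrm e-\varepsilon$ and
$$T=\exp\big(O((\log r)^{2/3}(\log\log r)^{1/3})\big)=r^{o(1)}$$
rounds, for all $m$ and $n$. If function values are $B$-bit integers, each message has $m\cdot\mathrm{poly}(T,B,\log m)$ bits. We also obtain $T=(\log m)^{o(1)}$ whenever $\log r=(\log m)^{o(1)}$. In both bounds, $r$ can be replaced by the largest number of elements of an optimal solution that any one client values.

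For comparison, when $r\le\sqrt m$, constant-factor algorithms that make polynomially many value queries need $\Omega(\min\{\sqrt r,\log m/\log\log m\})$ rounds. Our result concerns communication only: the protocol is not computationally efficient, and the server's strategy comes from the minimax theorem.

## 1. Introduction

Choosing a few items from a large catalog is a basic task in recommendation, summarization and facility placement. The usual objectives are monotone and submodular. The latter means that for $S\subseteq S'\subseteq E$ and $e\notin S'$,
$$F(S\cup\{e\})-F(S)\ \ge\ F(S'\cup\{e\})-F(S').$$
When $F$ aggregates the preferences of users who keep their own data, each adaptive step of an algorithm costs a round of communication.

Rafiey, Namani and Charalambides (2025) give two federated algorithms for a rank-$r$ matroid on $m$ elements. The first takes $r$ rounds. The second takes $O(\log m\log r)$ rounds at fixed accuracy, and they note that it is useful only when $r$ is at least of order $\log m$. Both use a client only to evaluate marginal values. But a client knows its whole function, and it could try to anticipate the server's later questions. We ask whether this can remove the dependence on $m$ without returning to polynomially many rounds in $r$.

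**Problem definition and setting.** Client $i\in[n]$ holds a monotone submodular function $f_i:2^E\to\{0,1,\dots,2^B\}$ with $f_i(\emptyset)=0$, where $|E|=m\ge3$ and $B\ge1$. The server knows a matroid $\mathcal M=(E,\mathcal I)$ of rank $r$ and wants to approximate
$$\mathrm{OPT}=\max_{S\in\mathcal I}F(S),\qquad F=\sum_{i=1}^n f_i .$$
In a round, the server sends a message to each client, and all clients reply simultaneously. The server outputs a set after the last round.

**Heterogeneity and locality.** We assume no similarity between the clients. Let $E_i=\{e:f_i(\{e\})>0\}$. An instance is *$k$-local* if some optimal $O\in\mathcal I$ has $|O\cap E_i|\le k$ for every $i$. Every instance is $r$-local, but $k$ can be much smaller. In an auction, it is at most the largest bundle size in an optimal allocation.

**Computation and bit complexity.** As usual in communication complexity, we count rounds and bits and do not restrict computation. Unlike Rafiey et al. (2025), we let the server read individual replies, and we make no privacy claim.

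### 1.1. Our contributions

- For fixed $\varepsilon$, we obtain an expected $(1-1/\mathrm e-\varepsilon)$-approximation on $k$-local instances in $\exp(\tilde O((\log k)^{2/3}))$ rounds. This bound does not depend on $m$, $n$ or $B$ (Theorem 3.1 and Corollary 3.2).
- The same theorem gives $(\log m)^{o(1)}$ rounds whenever $\log k=(\log m)^{o(1)}$. Algorithms with polynomially many value queries can match neither bound (Proposition 4.1).
- Both bounds apply to welfare maximization with monotone submodular bidders, if some optimal allocation gives each bidder at most $k$ items.

| Method | Approximation | Bits per client per round | Rounds |
|---|---|---|---|
| Rafiey et al. (2025), amplified | $1-1/\mathrm e-O(\varepsilon)$ | $\tilde O(d)$, given enough clients | $O(r)$ or $O(\log m\log r)$ |
| Value queries, $r\le\sqrt m$ (Prop. 4.1) | any constant | (polynomially many queries) | $\Omega(\min\{\sqrt r,\frac{\log m}{\log\log m}\})$ |
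| Corollary 3.2(1) | $1-1/\mathrm e-\varepsilon$ | $m\cdot\mathrm{poly}(T,B,\log m)$ | $T=\exp(\tilde O((\log r)^{2/3}))$ |
| Corollary 3.2(2), $\log r=(\log m)^{o(1)}$ | $1-1/\mathrm e-\varepsilon$ | $m\cdot\mathrm{poly}(B,\log m)$ | $(\log m)^{o(1)}$ |

Table 1: Bounds under a matroid constraint for fixed $\varepsilon$. In the first row, $d$ is the number of marginals a client reports. The last two rows use unrestricted computation and individual messages.

### 1.2. Related work

Wang et al. (2023) and Rafiey (2024) developed federated greedy and continuous greedy algorithms. Tran et al. (2026) study robustness and decentralization. The logarithmic round bounds come from the adaptive value-query model. There, $O(\log m)$ rounds suffice under a cardinality constraint (Balkanski et al., 2019a; Ene & Nguyen, 2019; Fahrbach et al., 2019). Polylogarithmically many suffice under a matroid constraint (Balkanski et al., 2019b; Chekuri & Quanrud, 2019). Balkanski & Singer (2018) proved that $\Omega(\log m/\log\log m)$ rounds are necessary in that model. Constant-round MapReduce algorithms (Barbosa et al., 2016) distribute the elements and let every machine evaluate the whole objective, so they do not apply here.

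Coverage functions have accurate short sketches, which clients can send in one round (Badanidiyuru et al., 2012). General submodular functions do not (Balcan & Harvey, 2018). Dobzinski et al. (2014) initiated the study of rounds in auctions with polynomial communication. Dobzinski et al. (2022) showed that one round loses a polynomial factor even for matroid rank bidders. For the larger class of XOS bidders, Assadi (2017) proved that $\Omega(\log m/\log\log m)$ rounds are needed, using bundles of polylogarithmic size. Our theorem rules out such a bound for submodular bidders with bundles of that size.

We borrow several ideas. The outer loop is continuous greedy (Călinescu et al., 2011). Following the posterior of the optimum, charging errors to information gain, and then applying minimax comes from bandit theory (Russo & Van Roy, 2016; Bubeck et al., 2015). Refining a partition until a potential stops falling is the method of regularity lemmas (Frieze & Kannan, 1999). Our short lists of candidate sets are a covering argument of the kind used in rate–distortion theory (Vereshchagin & Vitányi, 2010). The new ingredients are a multiscale inequality for submodular functions (Lemma A.1) and the hierarchy built on it.

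## 2. Preliminaries

We write $g(D\mid Y)=g(D\cup Y)-g(Y)$, $g(e)=g(\{e\})$ and $x(Q)=\sum_{e\in Q}x(e)$. Let $g$ be monotone submodular with $g(\emptyset)=0$. The *overlap* of a set $D$ with a random set $V$, given $Y$, is
$$I(D;V\mid Y)=g(D\mid Y)-\mathbb E_V\,g(D\mid Y\cup V).$$
We omit $Y$ when it is empty. Since $I(D;V)=\mathbb E[g(V)-g(V\mid D)]$, the overlap is nondecreasing in $D$, and
$$0\le I(D;V)\le\min\{g(D),\ \mathbb E\,g(V)\}.\tag{1}$$

**Matroids.** We assume that $\mathcal M$ has no loops, since the server can discard them. Thus $F(e)\le\mathrm{OPT}$ for all $e$. We use the following rounding theorem (Călinescu et al., 2011; Chekuri et al., 2010). Let $R$ contain each $e$ independently with probability $y(e)$, where $y$ lies in the matroid polytope. From $y$ and $\mathcal M$ alone, one can sample $S\in\mathcal I$ with $\mathbb E F(S)\ge\mathbb E F(R)$ for every monotone submodular $F$.

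## 3. $r^{o(1)}$ communication rounds

Fix $\varepsilon\in(0,1/2)$ and integers $k\ge2$ and $h\ge1$. We describe a server that knows a full-support prior over the $k$-local instances with $\mathrm{OPT}>0$. The minimax theorem will remove this assumption. The clients' program does not depend on the prior.

**Parameters.** Let $\ell=\lceil\log_2k\rceil$, and let $L$ be the least power of two with $L\ge(100h\ell/\varepsilon)^3$. Put
$$K=L^{h+2},\qquad \Gamma=K^{2h+2},\qquad \xi=\min\{k,\ln m\}^{1/h},\qquad T=\lceil\Gamma^9\xi\rceil .$$
Let $\ell_0=1$ and $\ell_j=\ell+(h-j)\log_2K$ for $1\le j\le h$. Every $\ell_j$ is at most $L$.

Call the ground set *large* if $\ln m\ge2k\Gamma^4$. Put $\lambda_{h+1}=\Gamma^4$, and for $0\le j\le h$ put
$$\lambda_j=\begin{cases}(2k)^{-j/h}\ln m&\text{if the ground set is large,}\\ \Gamma^4(\ln m)^{1-j/h}&\text{otherwise.}\end{cases}$$
In both cases $\lambda_0\ge\ln m$, every $\lambda_j$ lies in $[\Gamma^4,\lambda_0]$, and $\lambda_{j-1}/\lambda_j\le2\Gamma^4\xi$ for $1\le j\le h$. If the ground set is not large, the last bound also holds for $j=h+1$. Finally, let $\tau_j=\exp(-\lambda_j)$, $q_j=\lfloor\exp(\lambda_j/\Gamma)\rfloor$ and $\zeta=1/\lceil mT/\tau_0\rceil$.

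**Forecasts.** For each instance, fix an optimal set $O$ that witnesses $k$-locality. Let $\Pi_t$ be the transcript through round $t$. The server's *forecast* is
$$x_t(e)=\Pr[e\in O\mid\Pi_t].$$
The forecasts form a martingale in the matroid polytope. At the start of round $t+1$, the server broadcasts $\tilde x_t$, which is $x_t$ rounded down to multiples of $\zeta$.

Given the transcript, let $V_1,V_2,\dots$ be independent, where $V_t$ contains each $e$ independently with probability $\tilde x_t(e)/T$. These sets are never actually sampled. Put
$$R_t=V_1\cup\dots\cup V_{t-1},\qquad g_{i,t}(D)=\mathbb E_{R_t}f_i(D\mid R_t),\qquad \Delta_{i,t}=g_{i,t}-g_{i,t+1}.$$
Client $i$ knows $g_{i,t}$ in round $t$, and $\Delta_{i,t}(D)$ is the overlap $I(D;V_t)$ under $g_{i,t}$. We usually drop the index $i$.

For quantities $\varphi_i(e)$ that may depend on the instance, write
$$\langle\varphi\rangle_t=\mathbb E\sum_i\sum_{e\in E_i}x_t(e)\varphi_i(e),\qquad \langle\varphi\rangle_*=\mathbb E\sum_i\sum_{e\in E_i\cap O}\varphi_i(e),$$
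with expectations over the prior. Let $M_t=\langle g_t\rangle_*$ and $\mathsf{opt}=\mathbb E[\mathrm{OPT}]$. Every scheduling decision below depends only on such expectations, so the schedule is the same on all instances.

**The obstacle.** A continuous greedy step along $x_t$ is efficient unless the overlap $\langle\Delta_t\rangle_t$ is large. The overlaps $\langle\Delta_t\rangle_*$ on the true optimum telescope. The two can differ when the forecast moves, and the forecast can absorb about $\log m$ bits of information per element. We therefore transfer the overlap from elements to auxiliary sets that depend on an element through fewer and fewer bits.

**Epochs and buckets.** An epoch starts in round 1. A new epoch starts whenever $M_t$ falls below half of its value at the start of the current one. In the first round $t_0$ of an epoch, client $i$ reports $E_i$ and, for each $e\in E_i$, the power of two $w_i(e)$ with
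$$g_{i,t_0}(e)\le w_i(e)<2g_{i,t_0}(e).$$
A *bucket* of client $i$ is a maximal set $A\subseteq E_i$ on which $w_i$ is constant. Let $\rho=\langle w\rangle_*$. All other function values are reported after rounding down to multiples of $w/T$, where $w$ is the weight of the relevant bucket.

**The hierarchy.** Each bucket has nested partitions $\mathcal P_0,\dots,\mathcal P_{h+1}$, ordered from fine to coarse. The parts of $\mathcal P_j$ are the *level-$j$ groups*. They carry subsets of the bucket:

- A level-0 group is a singleton $\{e\}$ and carries $C^0_1=\{e\}$.
- For $1\le j\le h$, a level-$j$ group carries a chain $C^j_1\subseteq\dots\subseteq C^j_{\ell_j}$.
- A level-$(h+1)$ group carries a chain $W_{a,1}\subseteq\dots\subseteq W_{a,\ell}$ for each $a\in[\ell]$.

At the start of an epoch, each level $j\ge1$ has one group per bucket and all its sets are empty. The server knows the partitions. The sets stay with the client.

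For $\alpha=(a_j,\dots,a_h)\in\mathcal A_j:=[\ell_j]\times\dots\times[\ell_h]$, let $Y_\alpha=C^j_{a_j}\cup\dots\cup C^h_{a_h}$. The *potential* of a level-$(j-1)$ group $Q$ is
$$J^j_Q=\sum_{\alpha\in\mathcal A_j}\sum_{a\le\ell_{j-1}}2^{-a}g_t(C^{j-1}_a\mid Y_\alpha)\quad(1\le j\le h),\qquad J^{h+1}_Q=\sum_{a,c\le\ell}2^{-a}g_t(C^h_a\mid W_{a,c}).$$
The sets here are those of $Q$ and of the groups containing it. For a level-$(h+1)$ group, define
$$Z_t=\sum_{a,c\le\ell}2^{2-a-c}\Delta_t(W_{a,c}).$$
We also regard any quantity attached to a group as a function of the group's elements.

**Moves.** For $j\le h$, a level-$j$ *move* is a sequence of $2^{\ell_j}$ elements of the bucket. Applying it adds its first $2^a$ terms to $C^j_a$, for every $a$. A level-$(h+1)$ move is a sequence of $2^\ell$ level-$h$ groups of the bucket. Applying it adds the sets $C^h_a$ of its first $2^c$ terms to $W_{a,c}$, for every $a$ and $c$. Repetitions are allowed. The *benefit* $\beta_Q(X)\ge0$ of a level-$j$ move $X$ is the amount by which it would lower $J^j_Q$.

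**Proposals.** In each round, every level-$(j-1)$ group $Q$ receives a proposed level-$j$ move, for $1\le j\le h+1$. Let $\beta^j_Q$ denote its benefit. There are two rules.

- **Enumerate** is used only at level $h+1$ of a large ground set. The client reports $\beta_Q(X)$ for all $Q$ and $X$. For each bucket, the server picks the move that maximizes $\sum_Qx_t(Q)\beta_Q(X)$ according to the reported values, and proposes it to every $Q$.
- **Cover** is used in all other cases. Put $\mu_Q=\tilde x_{t-1}(Q)+2\tau_{j-1}$. For each level-$j$ group $G$, the client builds a list of $q_j$ moves. It does so by running greedy on the objective $\sum_{Q\subseteq G}\mu_Q\max_{X\in\text{list}}\beta_Q(X)$. It proposes to each $Q$ the best move on the list, and reports that move's index and benefit.

> **Algorithm 1** Continuous greedy with a hierarchy of overlaps
>
> **for** $t=1,\dots,T$ **do**
> 1. If $M_t<\mathsf{opt}/3$, output the rounding of $R_t$ and stop.
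> 2. The server sends $\tilde x_{t-1}$ (if $t>1$) and its latest decisions. Clients report $g_t(e)$ for all $e$.
> 3. If an epoch starts, clients also report weights and reset the hierarchy. Go to the next round.
> 4. Clients also report $Z_{t-1}$ and the data for the proposals at all levels.
> 5. Every level $j$ with $\langle\beta^j\rangle_*>\rho/L$ is *updated*. Each of its groups is split according to the proposals, and each part inherits the group's sets and applies its proposed move.
>
> **Output:** the rounding of $R_{T+1}$.

An update splits level-$j$ groups along existing level-$(j-1)$ groups, so the partitions stay nested.

**Theorem 3.1.** *Let $\varepsilon\in(0,1/2)$, and let $k\ge2$ and $h\ge1$ be integers. In the model of Section 1, for every matroid and any number of clients, there is a randomized protocol with*
$$T\le\Big(\frac{h\log_2k}{\varepsilon}\Big)^{O(h^2)}\cdot\min\{k,\ln m\}^{1/h}$$
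*rounds and messages of $m\cdot\mathrm{poly}(T,B,\log m)$ bits. On every $k$-local instance, it returns $S\in\mathcal I$ with $\mathbb E F(S)\ge(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$.*

**Corollary 3.2.** *For fixed $\varepsilon$, the guarantees of Theorem 3.1 hold with:*

1. *$T=\exp(O((\log k)^{2/3}(\log\log k)^{1/3}))$, for all $m$ and all $k\ge3$;*
2. *$T=(\log m)^{o(1)}$, if $\log k=(\log m)^{o(1)}$.*

*One may always take $k=\max\{r,3\}$. For welfare maximization with monotone submodular bidders, one may take $m$ to be the number of bidder–item pairs and $k$ to bound the bundle sizes of some optimal allocation.*

## 4. A barrier for value queries

The algorithms of Rafiey et al. (2025) evaluate a function only on sets that are fixed before that round's values are seen. The next proposition shows that no such algorithm with polynomially many evaluations achieves Corollary 3.2, even if all clients are identical. It follows the layered construction of Balkanski & Singer (2018), with the dependence on $r$ made explicit.

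**Proposition 4.1.** *For all $\eta\in(0,1)$ and $c\ge1$ there is $\delta>0$ such that the following holds for large $m$ and $r\le\sqrt m$. Suppose an algorithm makes at most $m^c$ value queries and achieves $\mathbb EF(S)\ge\eta\,\mathrm{OPT}$ under $|S|\le r$ for every monotone submodular $F$. Then it needs at least $\lfloor\delta\min\{\sqrt r,\log m/\log\log m\}\rfloor$ rounds of queries.*

## 5. Conclusion and discussion

With unrestricted computation, the rounds of federated submodular maximization are bounded by a subpolynomial function of the number of optimal elements that one client values. The adaptivity barrier for value queries is therefore not a barrier for communication.

**Bit complexity.** Nearly linear messages are unavoidable when there are few clients. Take $r=1$ and two clients, each with value 1 when a private set is hit. Any constant ratio above $1/2$ then solves set disjointness, which needs $\Omega(m)$ bits in total (Razborov, 1992).

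**Limitations.** The constants are very large, the clients search exhaustively, and the server is not explicit. We prove no matching lower bound for general protocols. In particular, we leave open whether $\mathrm{polylog}(k)$ rounds suffice for all $m$.

## A. Missing proofs

Our main tool is the following inequality. Suppose $V$ overlaps a typical random set $D$. Then either fresh copies of $D$ overlap $D$ beyond a given chain, or $V$ overlaps the chain itself.

**Lemma A.1 (Multiscale overlap).** *Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $C_1\subseteq\dots\subseteq C_p$ be fixed. Let $D,D_1,D_2,\dots$ be i.i.d. random sets, and put $X_a=D_1\cup\dots\cup D_{2^a}$. For every random set $V$ independent of them,*
$$\mathbb E_D I(D;V)\le\sum_{a=1}^p\Big(\mathbb E_D I(D;X_a\mid C_a)+2^{1-a}I(C_a;V)\Big)+2^{-p}\,\mathbb Eg(V).$$

*Proof.* The function $g'=\mathbb E_Vg(\cdot\mid V)$ is monotone submodular, and $\Delta:=g-g'=I(\cdot\,;V)$ is nonnegative and nondecreasing. With $C_0=\emptyset$, put
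$$\psi_a=2^{-a}\,\mathbb E[\Delta(X_a\cup C_a)-\Delta(C_a)]=2^{-a}\,\mathbb E[g(X_a\mid C_a)-g'(X_a\mid C_a)].$$
Then $\psi_0=\mathbb E_DI(D;V)$, and $\psi_p\le2^{-p}\mathbb Eg(V)$ by (1). For $a\ge1$,
$$2^{a-1}\psi_{a-1}\le\mathbb E\,\Delta(X_{a-1}\cup C_a)=\Delta(C_a)+\mathbb Eg(X_{a-1}\mid C_a)-\mathbb Eg'(X_{a-1}\mid C_a).$$
Subadditivity gives $\mathbb Eg(X_{a-1}\mid C_a)\le2^{a-1}\mathbb Eg(D\mid C_a)$ and $\mathbb Eg'(X_a\mid C_a)\le2\,\mathbb Eg'(X_{a-1}\mid C_a)$. Hence
$$\psi_{a-1}\le2^{1-a}\Delta(C_a)+\mathbb Eg(D\mid C_a)+\psi_a-2^{-a}\mathbb Eg(X_a\mid C_a).$$
Adding the $2^a$ samples one at a time, diminishing returns gives $\mathbb Eg(X_a\mid C_a)\ge2^a\,\mathbb Eg(D\mid C_a\cup X_a)$. So
$$\psi_{a-1}\le\psi_a+2^{1-a}\Delta(C_a)+\mathbb E_DI(D;X_a\mid C_a).$$
Summing over $a$ proves the lemma. ∎

### A.1. Missing proofs from Section 3

Until the proof of the theorem, fix an epoch with first round $t_0$. The sets $E_i$ are determined by $\Pi_1$, so $x_t(E_i)\le k$ for all $t\ge1$.

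If $\varphi$ is determined by $\Pi_t$, then $\langle\varphi\rangle_t=\langle\varphi\rangle_*$ by the definition of $x_t$. In particular, $\langle w\rangle_t=\rho$ for all $t\ge t_0$. If $\varphi$ is known to the server by round $t$ only in rounded form, then
$$|\langle\varphi\rangle_t-\langle\varphi\rangle_*|\le\rho/T.\tag{2}$$
Throughout the epoch, $g_t(D)\le w|D|$ for any subset $D$ of a bucket of weight $w$. Put $b_{i,t}=\sum_{e\in E_i}x_t(e)w_i(e)$. Then
$$\mathbb E_{V_t}g_{i,t}(V_t)\le b_{i,t}/T,\qquad \mathbb E\sum_ib_{i,t}=\rho.\tag{3}$$

**Lemma A.2 (Small masses).** *Let $w_A$ be the weight of bucket $A$. Then*
$$\mathbb E\sum_i\sum_A\min\{1,x_t(A)\}\cdot\min\{w_A,b_{i,t}/T\}\le7\rho/\sqrt T .$$

*Proof.* Fix a client with $b=b_{i,t}>0$. We have $x_t(A)\le b/w_A$ and $\min\{w_A,b/T\}\le\sqrt{w_Ab/T}$. So the term of $A$ is at most
$$\frac b{\sqrt T}\,\min\big\{\sqrt{w_A/b},\ \sqrt{b/w_A}\big\}.$$
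The weights are distinct powers of two, so these minima sum to at most $2/(1-2^{-1/2})<7$. Now use (3). ∎

**Lemma A.3 (Few updates).** *Level $j$ is updated at most $K^j$ times in the epoch, so there are fewer than $\Gamma$ updates in all. Each bucket has at most $\exp(\lambda_j)$ level-$j$ groups. All benefits lie in $[0,\Gamma w]$, and $\sum_tZ_t(e)\le\Gamma w(e)$ for every $e$, where $t$ ranges over the epoch.*

*Proof.* Follow the nonnegative number $\langle J^j\rangle_*$. Initially it is at most $L^h\rho$ for $j=1$, and zero for $j>1$. Process the changes of a round in the following order.

- An update of level $j$ lowers it by more than $\rho/L$.
- Updates of coarser levels can only enlarge the sets $Y_\alpha$, so they do not raise it.
- An update of level $j-1$ adds at most $2^a$ elements to $C^{j-1}_a$. Each of the at most $L^{h+1}$ terms of $J^j_Q$ grows by at most $w$, so $\langle J^j\rangle_*$ grows by at most $L^{h+1}\rho$.
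- Passing from $g_t$ to $g_{t+1}$ does not raise any marginal value.

Thus level 1 has at most $K$ updates, and level $j$ has at most $L^{h+2}=K$ times as many as level $j-1$.

An update multiplies the number of level-$j$ groups by at most $q_j$, and $q_j^\Gamma\le\exp(\lambda_j)$. For $j=0$, use $m\le\exp(\lambda_0)$.

The update counts give $|C^j_a|\le K^j2^a$ and $|W_{a,c}|\le K^{2h+1}2^{a+c}$. Hence $\beta_Q(X)\le J^j_Q\le L^{h+1}K^hw\le\Gamma w$.

Finally, fix $e$, $a$ and $c$. The value $g_t(W_{a,c})$ for the group of $e$ starts at zero and stays nonnegative. It rises by at most $w$ per added element, and it loses $\Delta_t(W_{a,c})$ in passing from $g_t$ to $g_{t+1}$. So $\sum_t\Delta_t(W_{a,c})\le wK^{2h+1}2^{a+c}$. Therefore $\sum_tZ_t(e)\le4L^2K^{2h+1}w\le\Gamma w$. ∎

Let $\mathrm{kl}(y,z)=y\ln(y/z)-y+z\ge0$. For $t>t_0$ and a level-$j$ group $Q$ at the start of round $t$, define
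$$d_t(Q)=\mathrm{kl}\big(x_t(Q)+\tau_j,\ x_{t-1}(Q)+\tau_j\big),\qquad \kappa^j_t=\frac1\rho\,\mathbb E\sum_i\sum_Q w_Q\,d_t(Q).$$
The inner sum runs over all level-$j$ groups of client $i$, and $w_Q$ is the weight of the bucket containing $Q$.

**Lemma A.4 (Information).** *Over the epoch, $\sum_t\kappa^j_t\le2\Gamma\lambda_j$.*

*Proof.* Let $\phi(y)=(y+\tau_j)\ln(1+y/\tau_j)-y$. Direct calculation gives
$$\phi(y)-\phi(z)-\phi'(z)(y-z)=\mathrm{kl}(y+\tau_j,z+\tau_j).$$
For $0\le y\le k$, we also have $0\le\phi(y)\le y\ln(1+k/\tau_j)\le2\lambda_jy$.

The groups at the start of round $t$ are determined by $\Pi_{t-1}$. So for $y=x_t(Q)$ and $z=x_{t-1}(Q)$, the linear term has conditional mean zero. While level $j$ is not updated, the numbers $\rho\kappa^j_t$ are therefore the increments of $\mathbb E\sum_i\sum_Qw_Q\phi(x_t(Q))$. This quantity lies in $[0,2\lambda_j\rho]$. By Lemma A.3, there are at most $\Gamma$ such stretches. ∎

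Call a bucket *heavy* in round $t$ if $x_t(A)>1$. Consider a level-$j$ group $G$ with $x_t(G)>0$. Its *fresh move* $X^G$ has i.i.d. terms drawn from $G$ in proportion to $x_t$. The terms are elements if $j\le h$, and level-$h$ groups if $j=h+1$. For a bucket $A$, put
$$\Phi_j(A)=\sum_{G\in\mathcal P_j}\ \sum_{Q\in\mathcal P_{j-1},\,Q\subseteq G}x_t(Q)\,\mathbb E_{X^G}\beta_Q(X^G),$$
ignoring groups of zero mass. A client does not know $x_t$ when it replies in round $t$. The next lemma shows that the proposals are nevertheless almost as good as fresh moves.

**Lemma A.5 (Proposals).** *If $t>t_0$ and level $j$ is not updated in round $t$, then*
$$\frac1\rho\,\mathbb E\sum_i\sum_{A\text{ heavy}}\Phi_j(A)\le\frac1L+\frac2T+\frac{2\Gamma^2}{\lambda_j}\big(\kappa^{j-1}_t+3\big).$$
*Under Enumerate, the last term can be omitted.*

*Proof.* By (2) and the update rule, $\langle\beta^j\rangle_t\le\rho/L+\rho/T$. Under Enumerate, the server's choice gives $\Phi_j(A)\le\sum_Qx_t(Q)\beta^j_Q+w_Ax_t(A)/T$, and the claim follows.

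Under Cover, fix a group $G$ and any move $X$. Write $q=q_j$, $\mu(G)=\sum_{Q\subseteq G}\mu_Q$ and
$$\varphi_Q=\frac{\max\{0,\ \beta_Q(X)-\beta^j_Q\}}{\Gamma w}\in[0,1].$$
The greedy gains are nonincreasing and sum to at most $\Gamma w\mu(G)$. So after $q$ steps, adding $X$ would gain at most a $1/q$ fraction of this amount. That is,
$$\sum_{Q\subseteq G}\mu_Q\varphi_Q\le\mu(G)/q.$$

Next, $ys\le\mathrm{kl}(y,z)+z(\mathrm e^s-1)$ for all real $s$, as one sees by maximizing $ys-z\mathrm e^s$. Apply this with
$$y=x_t(Q)+\tau_{j-1},\qquad z=x_{t-1}(Q)+\tau_{j-1},\qquad s=\varphi_Q\ln q.$$
Here $z\le\mu_Q$ because $m\zeta\le\tau_{j-1}$, and $\mathrm e^s-1\le q\varphi_Q$ by convexity. Summing over $Q$ gives
$$\ln q\sum_{Q\subseteq G}x_t(Q)\varphi_Q\le\sum_{Q\subseteq G}d_t(Q)+\mu(G).$$
This holds for every $X$, so it holds on average for the fresh move. Since $\ln q\ge\lambda_j/(2\Gamma)$,
$$\Phi_j(A)\le\sum_{Q\subseteq A}x_t(Q)\beta^j_Q+\frac{2\Gamma^2w_A}{\lambda_j}\Big(\sum_{Q\subseteq A}d_t(Q)+\mu(A)\Big).$$
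The bucket has at most $1/\tau_{j-1}$ level-$(j-1)$ groups. If it is heavy, then $\mu(A)\le x_{t-1}(A)+2\le x_{t-1}(A)+2x_t(A)$. Sum over heavy buckets and use $\langle w\rangle_{t-1}=\langle w\rangle_t=\rho$. ∎

**Lemma A.6 (Transfer through the hierarchy).** *For every instance, every round $t>t_0$ of the epoch, and every bucket $A$ of client $i$,*
$$\sum_{e\in A}x_t(e)\Delta_t(e)\le2\sum_{j=1}^{h+1}\Phi_j(A)+\sum_{e\in A}x_t(e)Z_t(e)+x_t(A)\Big(\frac{hw_A}{L^2}+\frac{3b_{i,t}}{2^\ell T}\Big).$$

*Proof.* All overlaps are under $g_t$. For $j\le h$, let $X^j_a$ be the set of the first $2^a$ terms of the fresh move of the relevant level-$j$ group. Put
$$U_j=\sum_{e\in A}x_t(e)\sum_{\alpha\in\mathcal A_j}I(\{e\};X^j_{a_j}\mid Y_\alpha).$$
Applying that move replaces $Y_\alpha$ by $Y_\alpha\cup X^j_{a_j}$. Therefore
$$2\Phi_j(A)=\sum_{Q\in\mathcal P_{j-1}}x_t(Q)\sum_{\alpha\in\mathcal A_j}\sum_{a\le\ell_{j-1}}2^{1-a}I(C^{j-1}_a;X^j_{a_j}\mid Y_\alpha).\tag{4}$$
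In particular, $U_1=2\Phi_1(A)$.

*Levels below $h$.* Let $1\le j<h$. Fix a level-$j$ group $G$ and $\alpha\in\mathcal A_{j+1}$. Both $Y_\alpha$ and the law of $X^{j+1}$ are the same for all elements of $G$. Apply Lemma A.1 to $g_t(\cdot\mid Y_\alpha)$ and the chain $C^j$, with $V=X^{j+1}_{a_{j+1}}$ and $D=\{e\}$ drawn from $G$ in proportion to $x_t$. Its last term is at most $2^{\ell_{j+1}-\ell_j}w_A=w_A/K$. Multiply by $x_t(G)$ and sum over $G$ and $\alpha$. By (4) and $|\mathcal A_{j+1}|\le L^h$,
$$U_{j+1}\le U_j+2\Phi_{j+1}(A)+w_Ax_t(A)/L^2.$$

*Level $h$.* Apply the lemma to $g_t$ in each level-$h$ group, now with $V=V_t$. Using (3),
$$\sum_{e\in A}x_t(e)\Delta_t(e)\le U_h+\sum_{a\le\ell}2^{1-a}\sum_{Q\in\mathcal P_h}x_t(Q)\Delta_t(C^h_a)+\frac{x_t(A)b_{i,t}}{2^\ell T}.\tag{5}$$

*Level $h+1$.* Fix $a$ and a level-$(h+1)$ group $G$. Apply the lemma with $V=V_t$ and the chain $(W_{a,c})_{c\le\ell}$. Take $D$ to be the set $C^h_a$ of a level-$h$ group drawn from $G$ in proportion to $x_t$. Multiply by $2^{1-a}x_t(G)$ and sum over $G$ and $a$. Since $\sum_a2^{1-a}\le2$, the middle term of (5) is at most
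$$2\Phi_{h+1}(A)+\sum_{e\in A}x_t(e)Z_t(e)+\frac{2x_t(A)b_{i,t}}{2^\ell T}.$$
Combining these inequalities proves the lemma. ∎

**Lemma A.7 (Total overlap).** *Let $o_t=\langle\Delta_t\rangle_t/\rho\in[0,1]$. Over an epoch of $T'$ rounds,*
$$\sum_to_t\le\frac{3(h+1)}L\,T'+\Gamma^8\xi .$$

*Proof.* The first round, the last round and the rounds with an update together contribute at most $\Gamma+2$. Let $t$ be any other round.

We first bound $\langle Z_t\rangle_t$. Write $\tau=\tau_{h+1}$. By (1), (3) and Lemma A.3, we have $Z_t\le\Gamma\min\{w,b_{i,t}/T\}$. In a bucket $A$, the level-$(h+1)$ groups with $x_t(G)<\tau$ have total mass at most $\min\{1,x_t(A)\}$. By Lemma A.2, such groups contribute at most $7\Gamma\rho/\sqrt T$.

For any other group, either $x_t(G)\le2x_{t+1}(G)$ or $x_{t+1}(G)+\tau\le\frac34(x_t(G)+\tau)$. In the second case,
$$d_{t+1}(G)\ge\big(\tfrac34\ln\tfrac34+\tfrac14\big)x_t(G)\ge x_t(G)/30.$$
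In both cases, $x_t(G)Z_t\le2x_{t+1}(G)Z_t+30\Gamma w\,d_{t+1}(G)$. The groups are unchanged at the start of round $t+1$, and $Z_t$ is reported in that round. So (2) gives
$$\frac{\langle Z_t\rangle_t}\rho\le\frac{7\Gamma}{\sqrt T}+\frac2T+\frac{2\langle Z_t\rangle_*}\rho+30\Gamma\kappa^{h+1}_{t+1}.\tag{6}$$

Now consider $o_t$. Buckets that are not heavy contribute at most $7/\sqrt T$, by (1), (3) and Lemma A.2. For heavy buckets, use Lemma A.6, Lemma A.5 and (6), together with $x_t(E_i)\le2^\ell$ and $\lambda_j\ge\Gamma^4$. The terms that do not depend on $t$ add up to at most
$$2(h+1)\Big(\frac1L+\frac2T+\frac6{\Gamma^2}\Big)+\frac h{L^2}+\frac5T+\frac{7(\Gamma+1)}{\sqrt T}\le\frac{3(h+1)}L .$$
Hence
$$o_t\le\frac{3(h+1)}L+\sum_{j\text{ using Cover}}\frac{4\Gamma^2\kappa^{j-1}_t}{\lambda_j}+\frac{2\langle Z_t\rangle_*}\rho+30\Gamma\kappa^{h+1}_{t+1}.$$
At every level that uses Cover, $\lambda_{j-1}/\lambda_j\le2\Gamma^4\xi$. By Lemmas A.3 and A.4, the last three terms therefore sum over the epoch to at most $16(h+1)\Gamma^7\xi+2\Gamma+60\Gamma^6$. After adding $\Gamma+2$, this is still at most $\Gamma^8\xi$. ∎

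*Proof of Theorem 3.1.* The bound on $T$ follows from $\Gamma=L^{O(h^2)}$. We check the remaining claims in turn.

**1. Approximation under the prior.** Let $v_t=\mathbb EF(R_t)$. Submodularity gives $M_t\ge\mathsf{opt}-v_t$. So if the algorithm stops early, then $v_t>\frac23\mathsf{opt}\ge(1-1/\mathrm e)\mathsf{opt}$. Assume that it does not stop early.

The sequence $M_t$ is nonincreasing, and $M_1\le k\cdot\mathsf{opt}$ by $k$-locality. Hence there are at most $\ell+3$ epochs. In every round, $\rho\le4M_t$ and $\mathsf{opt}\le3M_t$.

We have $g(V)\ge\sum_{e\in V}g(e\mid V\setminus\{e\})$ for each $g=g_{i,t}$, and the coordinates of $V_t$ are independent. Therefore
$$v_{t+1}-v_t\ge\frac1T\,\mathbb E\sum_i\sum_e\tilde x_t(e)\,g_{i,t+1}(e).$$
Replacing $\tilde x_t$ by $x_t$ changes the expectation by at most $m\zeta\cdot\mathsf{opt}\le\mathsf{opt}/T$. Using $g_{t+1}=g_t-\Delta_t$ and (2),
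$$v_{t+1}-v_t\ge\frac1T\Big(M_t-\frac\rho T-\rho o_t-\frac{\mathsf{opt}}T\Big)\ge\frac{M_t}T\Big(1-4o_t-\frac7T\Big).$$
Put $c_t=\max\{0,1-4o_t-7/T\}$. Since $v_t$ is nondecreasing, we get $\mathsf{opt}-v_{t+1}\le(1-c_t/T)(\mathsf{opt}-v_t)$. By Lemma A.7,
$$\frac1T\sum_{t=1}^Tc_t\ge1-\frac{12(h+1)}L-\frac{4(\ell+3)}\Gamma-\frac7T\ge1-\varepsilon .$$
Thus $v_{T+1}\ge(1-\mathrm e^{\varepsilon-1})\mathsf{opt}\ge(1-1/\mathrm e-\varepsilon)\mathsf{opt}$.

Given the transcript, $R_t$ has independent coordinates. Its marginals are at most $\frac1T\sum_{s<t}x_s$, so they lie in the matroid polytope. Rounding therefore gives a feasible set with at least the same expected value.

**2. Bit complexity.** Since $1-z\ge4^{-z}$ on $[0,1/2]$ and $x_s(E_i)\le k$, the set $R_t$ misses $E_i$ with probability at least $4^{-k}$. So $4^{-k}\le g_{i,t}(e)\le2^B$ on $E_i$, and there are at most $B+2k+1$ possible weights.

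By Lemma A.3, each rounded value takes $O(\log T)$ bits. A list index or a coordinate of $\tilde x_t$ takes $O(\lambda_0+\log(mT))$ bits, and $\lambda_0\le T\ln m$. Apart from Enumerate, a message contains $O(hm)$ such items.

Under Enumerate, each bucket needs at most $\exp(\lambda_h(2^\ell+1))\le\exp(2k\lambda_h)=m$ values, and the server's choice takes $O(\log m)$ bits. In this case $k\le\ln m$, so a client has $O(B+\log m)$ buckets. All messages therefore have $m\cdot\mathrm{poly}(T,B,\log m)$ bits.

**3. Removing the prior.** Instances with $\mathrm{OPT}=0$ have every $E_i$ empty and are recognized in round 1. For fixed $\mathcal M$, $n$, $B$ and $k$, there are finitely many other instances. There are also finitely many deterministic servers that obey the round and message bounds against the fixed client program.

Let $\pi_0$ be any full-support distribution on these instances, and let $\pi$ be proportional to $\pi_0/\mathrm{OPT}$. The server built for $\pi$ satisfies
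$$\mathbb E_{\pi_0}\Big[\frac{F(S)}{\mathrm{OPT}}\Big]=\frac{\mathbb E_\pi F(S)}{\mathbb E_\pi\mathrm{OPT}}\ge1-\frac1{\mathrm e}-\varepsilon .$$
By averaging, we can fix its rounding choices without lowering this value. By continuity, every distribution on instances admits a deterministic server with this guarantee. Von Neumann's minimax theorem now gives one distribution over servers that achieves it on every instance. Only the server needs randomness. ∎

*Proof of Corollary 3.2.* Put $u=\ln\min\{k,\ln m\}$, $y=\ln(\ell/\varepsilon)$ and $h=\lceil(u/y)^{1/3}\rceil$. Then $h\le\ell$, and Theorem 3.1 gives
$$\ln T=O(h^2y+u/h)=O(u^{2/3}y^{1/3}+y).$$
Part 1 follows from $u\le\ln k$. In part 2, we have $u\le\ln\ln m$ and $y=o(\ln\ln m)$.

For welfare maximization, let $E$ be the set of bidder–item pairs, and use the partition matroid that allows one pair per item. Let $f_i(S)$ be bidder $i$'s value for the items that $S$ pairs with $i$. ∎

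### A.2. Missing proofs from Section 4

*Proof of Proposition 4.1.* Let $t=\lfloor\delta\min\{\sqrt r,\log m/\log\log m\}\rfloor$, and assume $t\ge1$. Put
$$s=\lceil8/\eta\rceil,\qquad q=\lfloor m^{1/(2t)}\rfloor,\qquad b=\lfloor r/(st)\rfloor .$$
For small $\delta$ and large $m$, we have $b\ge r/(2st)$, $q\ge m^{1/(4t)}$ and $\mathrm esr/b\le\sqrt q$.

Fix $N_0\subseteq E$ of size $rq^t\le m$. For $j=1,\dots,t$, let $N_j$ be a uniformly random subset of $N_{j-1}$ of size $rq^{t-j}$. Define
$$F(S)=\min\Big\{r,\ \frac{|S|}s+|S\cap N_t|+\sum_{j<t}\min\{b,\ |S\cap(N_j\setminus N_{j+1})|\}\Big\}.$$
This function is monotone submodular, $sF$ is integer-valued, and $\mathrm{OPT}=F(N_t)=r$. Every set with $|S|\ge sr$ has value $r$.

If $|S|<sr$ and $S$ is determined by $N_0,\dots,N_{j-1}$, then
$$\Pr[|S\cap N_j|\ge b]\le\binom{sr}bq^{-b}\le q^{-b/2}\le m^{-r/(16st^2)}\le m^{-c-1}$$
for small $\delta$. When $|S\cap N_j|<b$, the elements of $N_j$ contribute exactly $|S\cap N_j|$ to the last two terms in the definition of $F$. The resulting formula for $F(S)$ involves only $N_0,\dots,N_j$.

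Fix the random bits of an algorithm with $t-1$ rounds, and answer its round-$j$ queries by that formula. By induction, those queries are determined by $N_0,\dots,N_{j-1}$, and the output is determined by $N_0,\dots,N_{t-1}$. By a union bound, with probability at least $1-2/m$ all answers are correct and the output has fewer than $b$ elements of $N_t$. Its value is then at most $r/s+b+tb\le3r/s$. The expected value is therefore at most $3r/s+2r/m<\eta r$. ∎
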